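\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\BC}{{\mathbb B}{\mathbb C}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\ov}{\overline}

\title[A short proof of the BLMS and MLMS algorithms]{One short proof for the
Bicomplex and Multicomplex Least Mean Square algorithms}
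\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a single short proof of the explicit learning rules obtained by Alpay,
Diki and Vajiac for their two Bicomplex Least Mean Square (BLMS) algorithms and
their multicomplex (MLMS) algorithm. It consists of reading off one coefficient
in a product of two affine factors, and it requires no bicomplex or multicomplex
calculus. It also determines the normalization of the gradient under which each
rule holds.
\end{abstract}

\maketitle

\section{Introduction}

We revisit three hypercomplex versions of the Least Mean Square (LMS) algorithm
of Widrow and Hoff~\cite{WH}. The complex LMS algorithm is due to Widrow, McCool
and Ball~\cite{WMcB}, and its usual derivation employs the complex gradient of
Brandwood~\cite{Brandwood}. Took and Mandic~\cite{Took} introduced a
quaternionic version, and Ortolani et al.~\cite{OCSU} compared quaternions with
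tessarines, that is, bicomplex numbers, in adaptive signal processing. Lopes and
Lopes~\cite{Lopes} gave one derivation for all subalgebras of the geometric
algebra of $\mathbb R^n$, starting from a real-valued cost.

Alpay, Diki and Vajiac~\cite{ADV} (see also~\cite{ADV2}) work with the costs
$\sE\sE^*$ and $\sE\ov{\sE}$, which are in general not real. Here
$\sE=\sD-\sX^T\sW$ is the error of a filter with weights $\sW$. Their main
result, \cite[Theorems 3.2, 3.6 and 4.9]{ADV}, says that a gradient step of size
$\mu$ adds $2\mu\sE\sX^*$, respectively $2\mu\sE\ov{\sX}$, to bicomplex weights,
and that the first formula persists for multicomplex weights. Their proof
introduces the class of BC-R analytic functions, obtains Leibniz rules for this
class by passing to idempotent coordinates, and combines these rules with
formulas for the derivatives of a bicomplex variable and its conjugates, once
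for each algorithm. The multicomplex case calls for a further function class and
a further Leibniz rule, and is left to analogy.

All of these steps can be omitted. Let $\sigma$ be any of the conjugations
involved. When one complex coordinate of $\sW$ moves by $\zeta$, the cost
becomes
\[
(\sE-\zeta h)(\sE^\sigma-\ov\zeta h^\sigma)
\]
for a constant $h$, so its $\ov\zeta$-derivative at $0$ is the coefficient
$-\sE h^\sigma$. Each of the three gradients is by definition a linear
combination of such derivatives. The three theorems are thereby reduced to the
identities $1-\bj^2=2$ (twice) and $\sum_r\e_r=1$.

Two ideas here are borrowed. That the error does not involve the conjugated
variables is the principle behind~\cite{Brandwood}, and it also
drives~\cite{ADV}. Reading a Wirtinger derivative as a Taylor coefficient is
standard; see \cite[Section 2.2]{Bouboulis} and~\cite{Kreutz}. Our contribution
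is the observation that this reading, in a single complex variable and with
coefficients in the algebra, is the only analysis that the three theorems need.

One constant requires care. The expressions given in~\cite{ADV} for a gradient
in different coordinates differ by factors of $2$. Our bicomplex gradients are
the defining expressions of~\cite{ADV}. We treat the multicomplex gradient with
an arbitrary normalization, and find that the coefficient $2\mu$ occurs exactly
when that gradient extends the bicomplex one.

Section~\ref{sec:grad} contains the definitions and states the one derivative
formula that we use. The bicomplex algorithms are stated in
Section~\ref{sec:BLMS}, and the multicomplex one in Section~\ref{sec:MLMS}.
Appendix~A compares the normalizations. Appendix~B, which does not depend on it,
contains the proofs. No result from the references is assumed.

\section{Bicomplex gradient operators}\label{sec:grad}

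\subsection{The bicomplex algebra and its conjugations}

Write $\C=\mathbb R+\bi\mathbb R$, and let $\A$ be a finite-dimensional
commutative associative $\C$-algebra with unit. In this paper a
\emph{conjugation} of $\A$ is an additive and multiplicative map
$Z\mapsto Z^\sigma$ from $\A$ to itself such that $\zeta^\sigma=\ov\zeta$ for
$\zeta\in\C$. It acts on vectors entry by entry, without transposition.

The bicomplex algebra $\BC$ has the $\C$-basis $1,\bj$, with $\bj^2=-1$. Since
both $\bj$ and $-\bj$ square to $-1$, the formulas
\[
(z_1+\bj z_2)^*=\ov{z_1}-\bj\ov{z_2},\qquad
\ov{z_1+\bj z_2}=\ov{z_1}+\bj\ov{z_2}
\]
define conjugations of $\BC$. With $\bk=\bi\bj$, the elements $\e_1=(1+\bk)/2$
and $\e_2=(1-\bk)/2$ form a second $\C$-basis, and
\begin{equation}\label{eq:idem}
\e_r^2=\e_r=\e_r^*,\qquad \e_1\e_2=0,\qquad
\ov{\e_1}=\e_2,\qquad \ov{\e_2}=\e_1 .
\end{equation}

\subsection{The gradient operators}

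For an $\A$-valued function of $\zeta=s+\bi t$ we put, as usual,
\begin{equation}\label{eq:wirt}
\partial_{\ov\zeta}=\tfrac12(\partial_s+\bi\,\partial_t).
\end{equation}
For $\bu=(u_1,\dots,u_m)^T\in\C^m$ we put
$\nabla_{\ov{\bu}}=(\partial_{\ov{u_1}},\dots,\partial_{\ov{u_m}})^T$.

\begin{definition}[Bicomplex gradients, \cite{ADV}]\label{def:grad}
For $\sW=\bz_1+\bj\bz_2$ with $\bz_1,\bz_2\in\C^m$, set
\[
\nabla_{\sW^*}=\nabla_{\ov{\bz_1}}+\bj\nabla_{\ov{\bz_2}},\qquad
\nabla_{\ov{\sW}}=\nabla_{\ov{\bz_1}}-\bj\nabla_{\ov{\bz_2}} .
\]
\end{definition}

All three algorithms come from the following formula, proved in Appendix~B.

\begin{proposition}\label{prop:key}
Let $\sigma$ be a conjugation of $\A$, and let $a_1,\dots,a_N$ be a $\C$-basis
of $\A$. Fix $\sD\in\A$ and $\sX\in\A^m$, and regard $\sE=\sD-\sX^T\sW$ as a
function of $\sW=\sum_r a_r\bu_r$, where $\bu_r\in\C^m$. Then
\[
\nabla_{\ov{\bu_r}}(\sE\sE^\sigma)=-a_r^\sigma\,\sE\,\sX^\sigma,
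\qquad r=1,\dots,N.
\]
\end{proposition}

\section{Bicomplex LMS algorithms}\label{sec:BLMS}

At time $\ell$ a filter with weights $\sW_\ell\in\BC^m$ receives an input
$\sX_\ell\in\BC^m$ and a desired output $\sD_\ell\in\BC$. Its error is
\[
\sE_\ell=\sD_\ell-\sX_\ell^T\sW_\ell .
\]
Gradients are taken in the weights, with $\sX_\ell$ and $\sD_\ell$ held fixed,
and $\mu>0$ is the step size. We name the complex components in the two bases as
follows:
\begin{align*}
\sW_\ell&=w_{\ell,1}\e_1+w_{\ell,2}\e_2=W_{\ell,1}+\bj W_{\ell,2},\\
\sX_\ell&=x_{\ell,1}\e_1+x_{\ell,2}\e_2=X_{\ell,1}+\bj X_{\ell,2},\\
\sE_\ell&=e_{\ell,1}\e_1+e_{\ell,2}\e_2=E_{\ell,1}+\bj E_{\ell,2}.
\end{align*}
The definitions and results of this section are those of \cite[Section 3]{ADV}.
Our proofs are in Appendix~B.

\subsection{First BLMS algorithm}

\begin{definition}[First BLMS learning rule]
The first rule is the recursion
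\[
\sW_{\ell+1}=\sW_\ell-\mu\nabla_{\sW_\ell^*}(\sE_\ell\sE_\ell^*).
\]
\end{definition}

\begin{theorem}[First BLMS algorithm]\label{thm:first}
Under the first rule,
\[
\sW_{\ell+1}=\sW_\ell+2\mu\,\sE_\ell\sX_\ell^* .
\]
\end{theorem}

\begin{corollary}\label{cor:first}
In complex components, the first rule reads
\begin{align*}
w_{\ell+1,r}&=w_{\ell,r}+2\mu\,e_{\ell,r}\ov{x_{\ell,r}}\qquad(r=1,2),\\
W_{\ell+1,1}&=W_{\ell,1}
 +2\mu\,(E_{\ell,1}\ov{X_{\ell,1}}+E_{\ell,2}\ov{X_{\ell,2}}),\\
W_{\ell+1,2}&=W_{\ell,2}
 +2\mu\,(E_{\ell,2}\ov{X_{\ell,1}}-E_{\ell,1}\ov{X_{\ell,2}}).
\end{align*}
\end{corollary}

\subsection{Second BLMS algorithm}

\begin{definition}[Second BLMS learning rule]
The second rule is the recursion
\[
\sW_{\ell+1}=\sW_\ell-\mu\nabla_{\ov{\sW_\ell}}(\sE_\ell\ov{\sE_\ell}).
\]
\end{definition}

\begin{theorem}[Second BLMS algorithm]\label{thm:second}
Under the second rule,
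\[
\sW_{\ell+1}=\sW_\ell+2\mu\,\sE_\ell\ov{\sX_\ell}.
\]
\end{theorem}

\begin{corollary}\label{cor:second}
In complex components, the second rule reads
\begin{align*}
w_{\ell+1,r}&=w_{\ell,r}+2\mu\,e_{\ell,r}\ov{x_{\ell,3-r}}\qquad(r=1,2),\\
W_{\ell+1,1}&=W_{\ell,1}
 +2\mu\,(E_{\ell,1}\ov{X_{\ell,1}}-E_{\ell,2}\ov{X_{\ell,2}}),\\
W_{\ell+1,2}&=W_{\ell,2}
 +2\mu\,(E_{\ell,2}\ov{X_{\ell,1}}+E_{\ell,1}\ov{X_{\ell,2}}).
\end{align*}
\end{corollary}

\section{Multicomplex LMS algorithm}\label{sec:MLMS}

\subsection{Multicomplex spaces and their idempotent basis}

The multicomplex conjugation and gradient are defined in terms of a classical
basis (see~\cite{Price}), which we recall. For $n\ge1$, the commutative algebra
$\BC_n$ is generated by units $\bi_1=\bi,\bi_2,\dots,\bi_n$ of square $-1$, and
the $N=2^{n-1}$ square-free monomials in $\bi_2,\dots,\bi_n$ form a $\C$-basis.
Let $\e_1,\dots,\e_N$ be the products
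\[
\prod_{p=1}^{n-1}\frac{1\pm\bi_p\bi_{p+1}}{2}
\]
over all choices of signs. The two choices for each factor are idempotents with
sum $1$ and product $0$, so
\[
\e_r^2=\e_r,\qquad \e_q\e_r=0\quad(q\ne r),\qquad \sum_r\e_r=1 .
\]
Moreover $\bi_p\bi_{p+1}\e_r=\pm\e_r$, that is,
$\bi_{p+1}\e_r=\mp\bi_p\e_r$, and hence $\BC_n\e_r=\C\e_r$. The $N$ elements
$\e_r$ therefore span $\BC_n$ over $\C$, and so form a basis. Sums and products
are componentwise in this basis. Consequently
\[
\Big(\sum_r\lambda_r\e_r\Big)^*=\sum_r\ov{\lambda_r}\,\e_r
\]
defines a conjugation of $\BC_n$.

\subsection{The MLMS algorithm}

\begin{definition}[Multicomplex gradient and MLMS learning rule]\label{def:multi}
Fix a normalizing constant $c>0$. For $\sW=\sum_r\Lambda_r\e_r$ with
$\Lambda_r\in\C^m$, set
\[
\nabla^{(c)}_{\sW^*}=c\sum_{r=1}^N\e_r\nabla_{\ov{\Lambda_r}} .
\]
For $\sW_\ell,\sX_\ell\in\BC_n^m$, $\sD_\ell\in\BC_n$ and
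$\sE_\ell=\sD_\ell-\sX_\ell^T\sW_\ell$, the MLMS rule is the recursion
\[
\sW_{\ell+1}=\sW_\ell-\mu\nabla^{(c)}_{\sW_\ell^*}(\sE_\ell\sE_\ell^*).
\]
\end{definition}

\begin{theorem}[MLMS algorithm]\label{thm:multi}
For all $n$, $m$ and $c$, the MLMS rule gives
\[
\sW_{\ell+1}=\sW_\ell+c\mu\,\sE_\ell\sX_\ell^* .
\]
\end{theorem}

\begin{remark}
The formula of \cite[Theorem 4.9]{ADV} is the case $c=2$. This is the one value
for which Definition~\ref{def:multi} agrees with Definition~\ref{def:grad} when
$n=2$; see Appendix~A. The operator in \cite[Definition 4.4]{ADV} is printed
with no constant in front. It has $c=2$ if the complex derivatives in it are
read as $\partial_s+\bi\partial_t$. If they are read as in~\eqref{eq:wirt}, it
has $c=1$, and the coefficient $2\mu$ stated there must be replaced by $\mu$.
Theorem~\ref{thm:multi} covers both readings.
\end{remark}

\begin{remark}
The second BLMS algorithm extends to $\BC_n$ as well. Let $\sigma$ be the
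conjugation that changes the sign of $\bi_1$ and of any chosen subset of
$\bi_2,\dots,\bi_n$, and let $(a_r)$ be the monomial basis. By
Proposition~\ref{prop:key}, the operator
$\frac2N\sum_r(a_r^\sigma)^{-1}\nabla_{\ov{\bu_r}}$ sends $\sE\sE^\sigma$ to
$-2\sE\sX^\sigma$. For $n=2$ these operators are the two gradients of
Definition~\ref{def:grad}.
\end{remark}

\section*{Appendix A: Normalization of the Gradient Operators}

This appendix serves only to compare conventions. Write a bicomplex vector as
\[
\sW=\bx_1+\bi\bx_2+\bj\bx_3+\bk\bx_4=\bz_1+\bj\bz_2=\Lambda_1\e_1+\Lambda_2\e_2,
\]
with $\bx_1,\dots,\bx_4$ real. Then $\Lambda_1=\bz_1-\bi\bz_2$ and
$\Lambda_2=\bz_1+\bi\bz_2$, so the chain rule gives
\[
\nabla_{\ov{\bz_1}}=\nabla_{\ov{\Lambda_1}}+\nabla_{\ov{\Lambda_2}},\qquad
\nabla_{\ov{\bz_2}}=\bi\,(\nabla_{\ov{\Lambda_1}}-\nabla_{\ov{\Lambda_2}}).
\]
Substituting these formulas, or~\eqref{eq:wirt}, in Definition~\ref{def:grad},
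we get
\begin{align*}
\nabla_{\sW^*}
&=2\,(\e_1\nabla_{\ov{\Lambda_1}}+\e_2\nabla_{\ov{\Lambda_2}})
 =\tfrac12(\nabla_{\bx_1}+\bi\nabla_{\bx_2}+\bj\nabla_{\bx_3}+\bk\nabla_{\bx_4}),\\
\nabla_{\ov{\sW}}
&=2\,(\e_1\nabla_{\ov{\Lambda_2}}+\e_2\nabla_{\ov{\Lambda_1}})
 =\tfrac12(\nabla_{\bx_1}+\bi\nabla_{\bx_2}-\bj\nabla_{\bx_3}-\bk\nabla_{\bx_4}).
\end{align*}
In \cite[Section 2]{ADV} these expressions are identified without the factors
$2$ and $\frac12$. The proofs in \cite[Appendix C]{ADV} use
$\partial_{W^*}W^*=\partial_{\ov W}\ov W=2$, which is the normalization of
Definition~\ref{def:grad}.

\section*{Appendix B: Proofs of the BLMS and MLMS Algorithms}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Let $\xi$ be the $k$-th entry of $\sX$, and put $h=a_r\xi$. Adding
$\zeta\in\C$ to the $k$-th entry of $\bu_r$ turns $\sE$ into $\sE-\zeta h$, and
hence turns $\sE\sE^\sigma$ into
\[
(\sE-\zeta h)(\sE^\sigma-\ov\zeta h^\sigma)
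=\sE\sE^\sigma-\zeta\,h\sE^\sigma-\ov\zeta\,\sE h^\sigma+|\zeta|^2hh^\sigma .
\]
At $\zeta=0$ the operator~\eqref{eq:wirt} takes the values $0,0,1,0$ on the
functions $1,\zeta,\ov\zeta,|\zeta|^2$. So the $k$-th entry of the gradient is
$-\sE h^\sigma=-a_r^\sigma\,\sE\,\xi^\sigma$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:first}, \ref{thm:second}
and~\ref{thm:multi}]
Drop the index $\ell$. Proposition~\ref{prop:key}, with the basis $1,\bj$ of
$\BC$ in the first two lines and the basis $(\e_r)$ of $\BC_n$ in the third,
gives
\begin{alignat*}{2}
\nabla_{\sW^*}(\sE\sE^*)
 &=-(1+\bj\,\bj^*)\,\sE\sX^* &&=-2\,\sE\sX^*,\\
\nabla_{\ov{\sW}}(\sE\ov{\sE})
 &=-(1-\bj\,\ov{\bj})\,\sE\ov{\sX} &&=-2\,\sE\ov{\sX},\\
\nabla^{(c)}_{\sW^*}(\sE\sE^*)
 &=-c\,\Big(\sum_r\e_r\e_r^*\Big)\sE\sX^* &&=-c\,\sE\sX^*,
\end{alignat*}
because $\bj^*=-\bj$, $\ov{\bj}=\bj$ and $\sum_r\e_r\e_r^*=\sum_r\e_r=1$.
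Multiply by $-\mu$ and add $\sW$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:first} and~\ref{cor:second}]
Again drop $\ell$. By~\eqref{eq:idem} and the definitions of the two
conjugations,
\begin{align*}
\sE\sX^*&=e_1\ov{x_1}\,\e_1+e_2\ov{x_2}\,\e_2
 =(E_1+\bj E_2)(\ov{X_1}-\bj\ov{X_2}),\\
\sE\ov{\sX}&=e_1\ov{x_2}\,\e_1+e_2\ov{x_1}\,\e_2
 =(E_1+\bj E_2)(\ov{X_1}+\bj\ov{X_2}).
\end{align*}
Insert these in Theorems~\ref{thm:first} and~\ref{thm:second}, and compare
coefficients in the bases $\e_1,\e_2$ and $1,\bj$.
\end{proof}

\end{document}
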